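\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eg}{\epsilon_{\rm g}}
\newcommand{\emin}{\epsilon_{\rm min}}
\begin{document}
\title{Minimax On-Line Learning of Unlearnable Rules\\ by a Self-Calibrating AdaTron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a simple perceptron with $N$ inputs can approach its best possible generalization error when $p$ examples are supplied by a reversed-wedge teacher of unknown width $a$. The minimax excess error is proved to be of order $N/p$ above the critical width $a_{\rm c2}\simeq0.80$ and of order $N/p^2$ below it. Both orders are attained by one on-line rule of AdaTron type, which uses neither queries nor knowledge of $a$. No other rule, on-line or off-line, improves on them by more than a constant factor. The rule rests on the fact that two running averages tell the student both the width and its own overlap with the teacher.
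\end{abstract}
\maketitle

\section{INTRODUCTION}

A student network whose structure differs from that of its teacher cannot in general bring its generalization error to zero. One then asks whether the student can reach the smallest error open to it, and how many examples this takes. These questions are particularly delicate in on-line learning, where each example is used once.

A standard test case, treated by Watkin and Rau \cite{WR}, is a simple perceptron taught by a perceptron with the reversed-wedge transfer function $T_a(v)={\rm sign}[v(a-v)(a+v)]$. Inoue and Nishimori \cite{IN} analyzed the on-line AdaTron algorithm \cite{BR} for this system with $p=\alpha N$ examples and $N\to\infty$ inputs. With a learning rate tuned to $a$, they found that the optimum is approached as $\alpha^{-1/2}$ for $a>a_{\rm c2}\simeq0.80$. Without tuning, their exponent can be arbitrarily small. They left open the problem of modifying the AdaTron so that it reaches the optimum for $a<a_{\rm c2}$.

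The closest further results are the statistical-mechanical calculations of Inoue, Nishimori and Kabashima. They reached the optimum for $a<a_{\rm c2}$ by Hebbian learning, either with queries or with a weight decay tuned to $a$, the latter converging exponentially in $\alpha$ \cite{INK1}. Their replica-symmetric analysis of off-line error minimization gave excess errors $\alpha^{-1}$ for $a>a_{\rm c2}$ and $\alpha^{-2/3}$ for $a<a_{\rm c2}$ \cite{INK2}. For a non-monotonic student that knows $a$, they found the teacher's direction at the rate $\alpha^{-1}$ \cite{INK3}, both by a modified AdaTron and by the optimization method of Kinouchi and Caticha \cite{KC}.

Methods for general unlearnable rules are also available. The on-line Gibbs algorithm of Kim and Sompolinsky \cite{KS} converges at rates similar to those of batch learning. Proper agnostic learners for Gaussian inputs \cite{TV} come with proofs, but their running time is not polynomial in $N$ and the inverse accuracy together. Damian {\it et al.} \cite{DPLB} identified the number of examples that efficient algorithms need to find the hidden direction of a general single-index teacher.

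In this paper we prove, at finite $N$, that the best learning curve for unknown $a$ is
\begin{equation}
\E\,\eg-\emin\asymp
\begin{cases}
N/p=1/\alpha, & a>a_{\rm c2},\\
N/p^2=1/(N\alpha^2), & a\le a_{\rm c2},
\end{cases}
\label{main}
\end{equation}
where $\emin$ is the best error of a simple perceptron. The upper bounds (Theorem~\ref{upper}) are attained by a single on-line rule once $p\ge CN$. The one exception is the width $a_{\rm c1}=\sqrt{2\log2}$, where we need $p\ge CN^{3/2}$. The lower bounds (Theorem~\ref{lower}) hold for all learning rules. The range left open in Ref.~\cite{IN} is therefore the faster one, and the excess error there vanishes at finite $\alpha$ as $N\to\infty$. To our knowledge neither half of the law $N/p^2$ has appeared before, even heuristically. We also show that the optimized curve of Ref.~\cite{INK3} can be followed without knowing $a$ (Theorem~\ref{opt}).

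Section II describes the model and explains how the student can measure its state. Section III analyzes the dynamics, and Sec.~IV derives the learning curves. The lower bounds occupy Sec.~V. The weight function is optimized in Sec.~VI, and Sec.~VII lists the questions that remain.

\section{THE MODEL SYSTEM}

The inputs $x$ are independent standard Gaussian vectors in $\mathbb R^N$, $N\ge2$. This choice makes the Gaussian field distribution of Ref.~\cite{IN} exact at every $N$. The teacher has a unit weight vector $B$ and outputs $y=T_a(v)$, where $v=B\cdot x$. For a unit vector $w$ we write $u=w\cdot x$ and $R=w\cdot B=\cos\theta$. Its generalization error is $E_a(R)=\Prob(y\ne{\rm sign}\,u)$. A learning rule turns $p=\alpha N$ examples into a unit vector $J$, and we put
\[
\eg=E_a(J\cdot B),\qquad \emin=\min_{|R|\le1}E_a(R).
\]
Let $\phi$ be the standard normal density, $H(t)=\int_t^\infty\phi$ and $\Delta=e^{-a^2/2}$. The width $a$ lies in a compact interval $I\subset(0,\infty)$, which our rules do not know. Positive constants $c,C$ depend only on $I$ and on a number $\delta\in(0,1)$ fixed by the user.

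We first recall the shape of $E_a$ \cite{IN,INK1}. The function $T_a$ jumps by $2$ at $0$ and by $-2$ at $\pm a$. Gaussian integration by parts gives $\partial_R\E[T_a(v)\,{\rm sign}\,u]=\E[T_a'(v)\,{\rm sign}'u]$, that is,
\begin{equation}
\frac{d}{d\theta}E_a(\cos\theta)=\frac1\pi\left[1-2e^{-a^2/(2\sin^2\theta)}\right],
\qquad E_a(1)=2H(a).
\label{slope}
\end{equation}
Apart from $R=1$ there is a local minimum only when $a<a_{\rm c1}$. It is nondegenerate and lies at
\[
R_*(a)=-\sqrt{1-a^2/a_{\rm c1}^2}.
\]
By Eq.~(\ref{slope}), $E_a(R_*)-E_a(1)$ increases strictly from $-1$ to a positive value as $a$ runs over $(0,a_{\rm c1})$. Its zero defines $a_{\rm c2}$. Compactness now gives, for all $R\in[-1,1]$,
\begin{align}
c\theta\le E_a(R)-\emin&\le\theta/\pi &&\text{if } I\subset(a_{\rm c2},\infty),\label{wide}\\
E_a(R)-\emin&\le C(R-R_*)^2 &&\text{if } I\subset(0,a_{\rm c2}],\label{narrowup}\\
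E_a(R)-\emin&\ge c(R-R_*)^2 &&\text{if } I\subset(0,a_{\rm c2}).\label{narrowlow}
\end{align}

Neither $R$ nor $a$ is given to the student, but both can be measured. Let $\psi(u)=(u,\,u^3-3u)$. Its components are Hermite polynomials, so
\begin{equation}
M(R,a)\equiv\E[y\psi(u)]=(R\lambda_1,\,R^3\lambda_3),
\label{M}
\end{equation}
where integration by parts yields
\[
\lambda_1=\sqrt{2/\pi}\,(1-2\Delta),\qquad
\lambda_3=-\sqrt{2/\pi}\,(1-2\Delta+2a^2\Delta).
\]
Differentiating with respect to $a$, we find
\begin{equation}
\lambda_1\lambda_3'-3\lambda_3\lambda_1'=\frac4\pi\,a^3\Delta(1+4\Delta)>0.
\label{jac}
\end{equation}

Regard the right side of Eq.~(\ref{M}) as a map on $\{R\ne0,\ a>0\}$. Its Jacobian is $R^3$ times (\ref{jac}) and never vanishes. The map is also injective. Indeed, $\lambda_1$ vanishes only at $a_{\rm c1}$. By Eq.~(\ref{jac}), the ratio $M_2/M_1^3=\lambda_3/\lambda_1^3$ increases from $-\pi/2$ to $+\infty$ on $(0,a_{\rm c1})$, and from $-\infty$ to $-\pi/2$ on $(a_{\rm c1},\infty)$. Hence $M$ determines $a$, and then $R$ with its sign. Thus $M$ is a diffeomorphism onto an open set.

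Given an estimate $\hat M$, the student sets $(\hat R,\hat a)=M^{-1}(\hat M)$ if $\hat M$ is in this open set, and $(\hat R,\hat a)=(1,1)$ otherwise. Uniformly for $a\in I$ and $|R|\le1$ bounded away from zero,
\begin{equation}
{\rm err}\equiv\min\{1,\,|\hat R-R|+|\hat a-a|\}\le C|\hat M-M(R,a)|.
\label{inv}
\end{equation}
By a {\it measurement} we mean this procedure with $\hat M$ the average of $y\psi(u)$ over fresh examples, $w$ being held fixed.

\section{LEARNING DYNAMICS}

In this section and the next we assume, with $C_0=C_0(I,\delta)$ sufficiently large, that
\begin{equation}
p\ge C_0N\quad\text{if }a_{\rm c1}\notin I,\qquad
p\ge C_0N^{3/2}\quad\text{if }a_{\rm c1}\in I.
\label{size}
\end{equation}
Put $n=\lfloor\delta p/20\rfloor$ and $\zeta=\alpha^{-1/5}$. An event is called {\it negligible} if its probability is at most $CN/p^2$. Every average below is accumulated over fresh examples.

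\subsection{Initial stage}

The student starts as follows.
\begin{enumerate}
\item Form the Hebbian average $h$ of $yx$ over $n$ examples. If $|h|\ge\zeta$, set $w=h/|h|$ and go to step 3.
\item Otherwise let $w$ be the normalized average of $y(|x|^2-N-2)x$ over $n$ examples. Put $\nu=\max(N,\alpha^{1/5})$ and $L=\lceil\frac14\log_2\nu\rceil$. For $j=1,\dots,L$, replace $w$ by the normalized average of $y[(u^2-1)x-2uw]$ over $\lfloor2^{-j}n\rfloor$ examples. Make one more such replacement with $n$ examples.
\item Make a measurement with $n$ examples and call its width estimate $\tilde a$. Reverse the sign of $w$ if $\hat R<0$.
\end{enumerate}
Step 2 is the partial-trace and power-iteration method of Ref.~\cite{DPLB}. It is needed because the Hebbian signal $\lambda_1$ vanishes at $a_{\rm c1}$. At most $5n$ examples are used. We show that, outside a negligible event, the outcome satisfies
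\begin{equation}
|w-B|^2\le\zeta/2,\qquad|\tilde a-a|\le\zeta.
\label{start}
\end{equation}

We use an inequality of Einmahl and Li \cite{EL}. For independent centered random vectors $Y_i$, $q>2$ and $t>0$,
\[
\Prob\Big(\Big|\sum Y_i\Big|\ge2\,\E\Big|\sum Y_i\Big|+t\Big)
\le e^{-t^2/(3\Sigma)}+C_q\,t^{-q}\sum\E|Y_i|^q,
\]
where $\Sigma=\sup_{|e|=1}\sum\E(e\cdot Y_i)^2$. Suppose that $Y$ has dimension at most $d$ and that $\|e\cdot Y\|_{L^{26}}\le s$ for all unit $e$. Taking $q=26$ and $t=s\sqrt{kd}$, we see that the average $\bar Y$ of $k$ copies obeys
\begin{equation}
\Prob\big(|\bar Y-\E Y|>3s\sqrt{d/k}\,\big)\le e^{-d/3}+Ck^{-12}.
\label{conc}
\end{equation}
We apply this, conditionally on the past, with $d=\nu$ to each average and with $d=\nu^{1/4}$ to the components along $B$ in step 2. We have $s=C\sqrt N$ for the first average in step 2 and $s=C$ for all others. There are $O(\log\nu)$ applications, all with $k\ge\nu$. Since $N\alpha^2\le\nu^{11}$, the union of the exceptional events is negligible, and we discard it. Note also that $\sqrt{\nu/n}\le C\zeta^2$.

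In step 1 we have $|h-\lambda_1B|\le C\zeta^2$. If $|h|\ge\zeta$, it follows that $\sin\theta\le C\zeta$.

If $|h|<\zeta$, then $|\lambda_1|\le2\zeta$. For large $C_0$ this forces $a_{\rm c1}\in I$. It also forces $|\lambda_3|\ge1$, because $|\lambda_3(a_{\rm c1})|>1.1$. By Eq.~(\ref{size}) we then have $n\ge K\nu^{3/2}$, where $K$ is as large as we please. The first average in step 2 has mean $\lambda_3B$, as one sees by splitting $x$ along and across $B$. Its error is at most $CK^{-1/2}\nu^{1/4}$ in norm and at most $1/2$ along $B$. Hence $|\tan\theta|\le2^L$.

The later averages have mean $\lambda_3R^2B$. This follows by differentiating $\E[y(u^3-3|w|^2u)]=\lambda_3(w\cdot B)^3$ with respect to $w$. Suppose that $|\tan\theta|\le2^{L-j+1}$ before iteration $j$, so that $R^2\ge c\,4^j\nu^{-1/2}$. The error along $B$ is at most $CK^{-1/2}2^{j/2}\nu^{-5/8}\le R^2/2$, and the error in norm is at most $CK^{-1/2}2^{j/2}\nu^{-1/4}$. After the iteration, therefore,
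\[
|\tan\theta|\le CK^{-1/2}2^{-3j/2}\nu^{1/4}\le2^{L-j}.
\]
By induction $R^2\ge1/2$ after $L$ iterations, and the last replacement gives $\sin\theta\le C\zeta^2$.

In both cases step 3 begins with $\sin\theta\le C\zeta$. Equations (\ref{inv}) and (\ref{conc}) give ${\rm err}\le C\zeta^2$, which proves Eq.~(\ref{start}).

\subsection{AdaTron learning in a window}

The conventional AdaTron keeps reacting to the mistakes with $|v|>a$, which persist even at $w=B$. We exclude them by the rule
\begin{equation}
w\ \longleftarrow\ w-\frac32\,\frac{u\,x}{|x|^2}
\qquad\text{if }yu<0\text{ and }|u|\le\tilde a/2,
\label{ada}
\end{equation}
followed by normalization. Other examples leave $w$ unchanged. Updating only near the decision boundary is a familiar device. Yan and Zhang \cite{YZ} use shrinking bands with the reflection rule of Ref.~\cite{DKM}, and the modified AdaTron of Ref.~\cite{INK3} changes its form at $|u|=a/2$. The factor $3/2$ is the optimal one for the learnable case in Ref.~\cite{IN}.

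Condition on an outcome satisfying Eq.~(\ref{start}), so that $a/3\le\tilde a/2\le2a/3$. Put $Z=|w-B|^2=2(1-R)$ and suppose $Z\le\zeta$. With $\bar u=u/|x|$ and $\bar v=v/|x|$, an update changes $R$ by
\[
Q=\frac{R-\frac32\bar u\bar v}{\sqrt{1-\frac34\bar u^2}}-R,
\qquad|Q|\le C(\bar u^2+\bar v^2).
\]
Let $W$ be the event $|u-v|\ge a/3$. Outside $W$, an update takes place exactly when $uv<0$. To see this, note that inside the window we have $|v|<a$ and $y={\rm sign}\,v$, while outside the window $u$ and $v$ have the same sign. The Gaussian variable $u-v$ has variance $Z$, and $\E\bar u^8=\E\bar v^8\le CN^{-4}$. The Schwarz inequality gives
\begin{equation}
\E[|Q|^k;W]\le CN^{-k}e^{-c/Z},\qquad k=1,2.
\label{rare}
\end{equation}

When $uv<0$ we have $Q\ge\frac32|\bar u\bar v|+\frac38R\bar u^2\ge0$. The projection of $x/|x|$ on the plane of $w$ and $B$ has mean square length $2/N$ and an independent uniform direction. Integration over this direction yields
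\[
\E[|\bar u\bar v|;uv<0]=\frac{\sin\theta-\theta\cos\theta}{\pi N},\qquad
\E[\bar u^2;uv<0]=\frac{\theta-\sin\theta\cos\theta}{\pi N}.
\]
Thus $\E[Q;uv<0]\ge3\theta^3(1-C\theta^2)/(4\pi N)$. Together with Eq.~(\ref{rare}), this shows that the next value $Z'$ satisfies
\begin{equation}
\E[Z'\mid w]\le Z-\mu Z^{3/2},\qquad\mu=\frac{3(1-C\zeta)}{2\pi N}.
\label{drift}
\end{equation}

Let $Z_j$ be the value after $j$ examples, and let $\tau$ be the first $j$ with $Z_j>\zeta$. Put $z_j=\E[Z_j;\tau>j]$. Equation (\ref{drift}) and Jensen's inequality give $z_{j+1}\le z_j-\mu z_j^{3/2}$, whence $z_{j+1}^{-1/2}\ge z_j^{-1/2}+\mu/2$. After $m\le p$ examples, therefore,
\begin{equation}
\E[\theta_m^2;\tau>m]\le(1+C\zeta)\left(\frac{4\pi N}{3m}\right)^2.
\label{angle}
\end{equation}

The event $\tau\le m$ is negligible. Since $Z$ can increase only on $W$, this event requires the sum of the terms $2|Q|{\bf 1}_W$ up to time $\min(\tau,m)$ to exceed $\zeta/2$. By Eq.~(\ref{rare}), the conditional means of these terms add up to at most $C\alpha e^{-c/\zeta}\le\zeta/4$. The remaining martingale has variance at most $C\alpha e^{-c/\zeta}/N$. Chebyshev's inequality gives
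\begin{equation}
\Prob(\tau\le m)\le\frac{C\alpha e^{-c/\zeta}}{N\zeta^2}\le\frac{C}{N\alpha^2}.
\label{exit}
\end{equation}

\section{LEARNING CURVES}

After the initial stage the student follows subsection A if $\tilde a>a_{\rm c2}+\zeta$, and subsection B otherwise. By Eq.~(\ref{start}), outside a negligible event it follows A when $I\subset(a_{\rm c2},\infty)$ and B when $I\subset(0,a_{\rm c2}]$.

\subsection{Wide wedge}

The student applies Eq.~(\ref{ada}) to $m=p-5n\ge(1-\delta/4)p$ examples and returns $J=w$. Equations (\ref{wide}), (\ref{angle}) and (\ref{exit}) give
\[
\E\,\eg-\emin\le(1+C\zeta)\frac{4N}{3m}+\frac{CN}{p^2}
\le\Big(\frac43+\delta\Big)\frac Np.
\]

\subsection{Narrow wedge}

Here the optimal vectors form the cone $J\cdot B=R_*$. The student first approaches $B$, although $B$ itself generalizes poorly, and then steps onto the cone. It applies Eq.~(\ref{ada}) to $m=\lfloor(p-5n)/2\rfloor$ examples and freezes $w$. We condition on this $w$, with $\tau>m$.

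A plain measurement has an error of order $p^{-1/2}$, which is too large. We reduce the variance by a control variate. For any trial width $b>0$, the vector
\begin{equation}
M(1,b)+[y-T_b(u)]\,\psi(u)
\label{cv}
\end{equation}
has mean $M(R,a)$. Moreover,
\begin{equation}
\E\big|[y-T_b(u)]\psi(u)\big|^2\le C\big(\theta+\min\{1,|a-b|\}\big).
\label{var}
\end{equation}
Indeed, if $y\ne T_b(u)$, then either $|u|$ lies between $a$ and $b$, or some $t\in\{0,\pm a\}$ lies between $u$ and $v$. The first event contributes at most $C\min\{1,|a-b|\}$, because $|\psi|^2\phi$ is bounded and integrable. For the second, use the independent variables $u_\pm=(u\pm v)/2$. The variance of $u_+$ is at least $1/2$ and that of $u_-$ is at most $\theta^2/4$. The event is $|u_+-t|\le|u_-|$, and on it $|u|\le a+2|u_-|$. Its contribution is at most $C\,\E[|u_-|(1+|u_-|)^6]\le C\theta$.

The student divides the remaining examples into batches of sizes $2^j$, $j=0,1,\dots$, taking as many batches as fit. In each batch it averages (\ref{cv}) and inverts $M$. The trial width $b$ is the estimate $\hat a$ from the preceding batch, with $b=1$ at first. Let $e_j$ be the root mean square of err after batch $j$, and let $e_{-1}=1$. Equations (\ref{inv}) and (\ref{var}) give
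\[
e_j^2\le C\,2^{-j}(\theta+e_{j-1}).
\]
Put $s_j=(2^{-j}\theta)^{1/2}+2^{-j}$, so that $s_{j-1}\le2s_j$. If $e_{j-1}\le K's_{j-1}$, then $e_j^2\le C(1+2K')s_j^2\le K'^2s_j^2$ for a large constant $K'$. By induction $e_j\le K's_j$ for all $j$. The last batch has size at least $cp$, so the final estimates satisfy
\begin{equation}
\E[{\rm err}^2\mid w]\le C\big(\theta/p+1/p^2\big).
\label{fine}
\end{equation}

Finally the student draws a uniformly random unit vector $\xi$ orthogonal to $w$ and returns
\begin{equation}
J=\rho\,w+\sqrt{1-\rho^2}\,\xi,\qquad\rho=R_*(\hat a)/\hat R.
\label{tilt}
\end{equation}
If this $\rho$ is undefined or lies outside $[-1,1]$, it takes $\rho=0$. Since $|R_*(a)|\le1-c$ and $R\ge1-\zeta/2$, this can happen only when err exceeds a positive constant. In all cases, then, $|\rho R-R_*(a)|\le C\,{\rm err}$. Also $\E[(\xi\cdot B)^2\mid w]=\sin^2\theta/(N-1)$. Hence
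\[
\E[(J\cdot B-R_*)^2\mid w]\le C\left(\frac\theta p+\frac1{p^2}+\frac{\theta^2}N\right).
\]
By Eq.~(\ref{angle}), the average of the right side over $\{\tau>m\}$ is at most $CN/p^2$. The discarded events contribute no more than this order. With Eq.~(\ref{narrowup}) we have proved the following.

\begin{theorem}\label{upper}
Fix $\delta\in(0,1)$. The rule described above depends only on $N$, $p$ and $\delta$. Under condition (\ref{size}), for every $N\ge2$, every unit vector $B$ and every $a\in I$,
\[
\E\,\eg-\emin\le
\begin{cases}
(\frac43+\delta)\,N/p & \text{if } I\subset(a_{\rm c2},\infty),\\
C\,N/p^2 & \text{if } I\subset(0,a_{\rm c2}].
\end{cases}
\]
\end{theorem}

The rule sees each example once and stores $O(N)$ numbers. It uses $O(N)$ operations per example and $O(\log p)$ evaluations of the two-variable function $M^{-1}$. The coefficient $4/3$ is the one that Ref.~\cite{IN} obtained only for the learnable rule $a=\infty$.

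\section{LOWER BOUNDS}

We now consider an arbitrary learning rule with $p\ge N$. It may store all examples and may know $I$. We bound its error averaged over a random teacher. By conditioning on its internal randomness, we may take the rule to be deterministic.

\subsection{Wide wedge}

For $I\subset(a_{\rm c2},\infty)$ a counting argument in the manner of Long \cite{Long} suffices. Fix $a$ and take $B$ uniform on the sphere. Warren's theorem \cite{Warren} states that $m\ge k$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edm/k)^k$ sign vectors in $\{\pm1\}^m$. For fixed inputs, the labels are determined by the signs of $3p$ quadratic polynomials in the $N-1$ stereographic coordinates of $B$. Apart from a null set of teachers, the rule therefore has at most $\theta_0^{-(N-1)}$ possible outputs, where $\theta_0=(N-1)/(24ep)$.

A cap of angular radius $\theta_0$ has probability at most $\theta_0^{N-1}/2$. Thus the angle between $J$ and $B$ exceeds $\theta_0$ with probability at least $1/2$. Equation (\ref{wide}) gives $\E\,\eg-\emin\ge cN/p$.

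\subsection{Narrow wedge}

Let $I\subset(0,a_{\rm c2}]$ have positive length. After shrinking it we may assume $I\subset(0,a_{\rm c2})$. Let $a_0$ be its midpoint.

Two teachers with the same $B$ and with widths $a_0$ and $a_0+c/p$ give identical labels with probability at least $1/2$. Their values of $R_*$ differ by an amount of order $1/p$. By Eq.~(\ref{narrowlow}), the expected excess error is at least $c/p^2$ for one of them. This settles the case of bounded $N$, so we may assume that $N$ exceeds a large constant.

To gain the factor $N$, we change $a$ and at the same time move $B$ so that no label changes. We then integrate by parts along this motion. The scheme is that of the van Trees inequality \cite{GL}, which cannot be applied directly because the likelihood is discontinuous.

Put $\beta=B/a$, so that $y=T_1(\beta\cdot x)$ and $a=1/|\beta|$. Let the components of $\beta$ be independent centered Gaussians of variance $1/(Na_0^2)$. For fixed inputs, the hyperplanes $\beta\cdot x_i\in\{0,\pm1\}$ cut $\mathbb R^N$ into cells, on each of which the output $J$ is constant. Define
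\[
g(\beta)=J\cdot\beta/|\beta|-R_*(1/|\beta|).
\]
By Eq.~(\ref{narrowlow}), it is enough to prove $\E[g^2;a\in I]\ge cN/p^2$. Inside a cell, for $a\in I$ and whatever $J$ is,
\begin{equation}
\beta\cdot\nabla g=aR_*'(a)\ge c_1,\qquad|\nabla g|\le C_1.
\label{grad}
\end{equation}

{\it A motion that preserves the labels.}
Let $\kappa=\varepsilon N/p$, where $\varepsilon>0$ is a small constant to be chosen. Let $D$ be the diagonal $p\times p$ matrix with entries
\[
D_i=\max\big\{0,\ 1-\kappa^{-1}{\rm dist}(\beta\cdot x_i,\{0,\pm1\})\big\},
\]
and let $X$ be the matrix with rows $x_i/\sqrt N$. Define
\[
\Gamma=D(XX^T-1)D,\qquad V=X^TD(1+\Gamma)^{-1}DX\beta,\qquad F=\chi\,(\beta-V).
\]
Here $\chi=\chi_1(\|\Gamma\|)\chi_2(a)$, with the operator norm and with fixed Lipschitz cutoffs taking values in $[0,1]$. The function $\chi_1$ equals $1$ on $[0,1/4]$ and vanishes on $[1/2,\infty)$. The function $\chi_2$ equals $1$ near $a_0$ and vanishes outside $I$. We set $F=0$ where $\chi=0$. Where $\chi>0$ we have $\|(1+\Gamma)^{-1}\|\le2$ and $\|DX\|^2=\|\Gamma+D^2\|\le3/2$, so
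\begin{equation}
|V|\le3|DX\beta|\le C.
\label{V}
\end{equation}

For fixed inputs, $F$ is a Lipschitz field with compact support. From $DXX^TD=(1+\Gamma)-(1-D^2)$ we obtain
\[
DX(\beta-V)=(1-D^2)(1+\Gamma)^{-1}DX\beta.
\]
On a cell wall belonging to example $i$ we have $D_i=1$, and row $i$ of this identity gives $x_i\cdot F=0$. Thus $F$ is tangent to every wall, and integration by parts in each cell produces no boundary term. With $\nabla^*F=Na_0^2\,\beta\cdot F-{\rm div}F$, we find
\begin{equation}
\big(\E[F\cdot\nabla g]\big)^2=\big(\E[g\,\nabla^*F]\big)^2
\le\E[g^2;a\in I]\ \E(\nabla^*F)^2.
\label{vt}
\end{equation}

{\it The left side of Eq.~(\ref{vt}).}
Let $S=\{i:D_i>0\}$, and let $X_S$ consist of the corresponding rows of $X$. Fix $\beta$ with $a\in I$. Then $|S|$ is binomial with mean at most $C\varepsilon N$, where $C$ does not depend on $\varepsilon$. Since $|\beta\cdot x_i|\le2$ on $S$, we have $|X_S\beta|^2\le4|S|/N$. Equation (\ref{V}) now gives $\E[\chi|V|]\le C\sqrt\varepsilon$.

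Condition also on all the fields $\beta\cdot x_i$. The component of $X_S$ along $B$ has norm at most $2a\sqrt{|S|/N}$. The orthogonal component is $N^{-1/2}$ times an $|S|\times(N-1)$ standard Gaussian matrix. For a $k\times l$ standard Gaussian matrix $G$, all eigenvalues of $(GG^T)^{1/2}$ lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. This has two consequences. First, $\Lambda=1+\|X_S\|$ satisfies
\begin{equation}
\E[\Lambda^6\mid\beta]\le C\,\E[(1+|S|/N)^3\mid\beta]\le C.
\label{Lambda}
\end{equation}
Second, for small $\varepsilon$ and large $N$ we have $\|\Gamma\|\le\|X_SX_S^T-1\|\le1/4$ with conditional probability at least $3/4$. Here we used Markov's inequality, by which $|S|\le\sqrt\varepsilon N$ except with probability $C\sqrt\varepsilon$.

Since $a\to a_0$ in probability as $N\to\infty$, it follows that $\E\chi\ge1/2$. We now fix $\varepsilon$ so small that, by Eq.~(\ref{grad}),
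\begin{equation}
\E[F\cdot\nabla g]\ge c_1\E\chi-C_1\E[\chi|V|]\ge c_1/4.
\label{left}
\end{equation}

{\it The right side of Eq.~(\ref{vt}).}
The Gaussian divergence identity \cite{Nualart}, valid for compactly supported Lipschitz fields, reads
\begin{equation}
\E(\nabla^*F)^2=Na_0^2\,\E|F|^2+\E\,{\rm tr}[(\nabla F)^2]
\le CN+\E\sum_{j=1}^N|\partial_jF|^2.
\label{div}
\end{equation}
For almost every $\beta$ the set $S$ is locally constant, and we may replace $X$ by $X_S$ before differentiating. For $i\in S$ we have $|\nabla D_i|\le|x_i|/\kappa\le\Lambda\sqrt N/\kappa$. Consequently $|\nabla\chi|\le C\Lambda^3\sqrt N/\kappa$. Also, for any vector $z$,
\begin{equation}
\sum_j|(\partial_jD)z|^2=\sum_{i\in S}z_i^2|\nabla D_i|^2\le\Lambda^2N|z|^2/\kappa^2.
\label{diag}
\end{equation}

Where $\chi>0$, the derivative $\partial_jV$ consists of five terms. One is the $j$th column of $X^TD(1+\Gamma)^{-1}DX$, which has bounded norm. The other four come from the two explicit factors $D$ and the two inside $\Gamma$. Each has the form $U(\partial_jD)z$, where the matrix $U$ and the vector $z$ do not depend on $j$ and $\|U\|\,|z|\le C\Lambda^2$. Equations (\ref{V}) and (\ref{diag}) thus give $\sum_j|\partial_jF|^2\le C\Lambda^6N/\kappa^2$ for $a\in I$, and the sum vanishes for other $a$. By Eqs.~(\ref{Lambda}) and (\ref{div}),
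\[
\E(\nabla^*F)^2\le CN/\kappa^2\le Cp^2/N.
\]
Inserting this and Eq.~(\ref{left}) into Eq.~(\ref{vt}) yields $\E[g^2;a\in I]\ge cN/p^2$. We have established the converse of Theorem~\ref{upper}.

\begin{theorem}\label{lower}
Let $I$ be a compact interval of positive length and let $p\ge N\ge2$. Every learning rule, on-line or off-line, deterministic or randomized, satisfies
\[
\sup_{a\in I,\ |B|=1}\big(\E\,\eg-\emin\big)\ge
\begin{cases}
c\,N/p & \text{if } I\subset(a_{\rm c2},\infty),\\
c\,N/p^2 & \text{if } I\subset(0,a_{\rm c2}],
\end{cases}
\]
where $c>0$ depends only on $I$. The first bound holds even when $a$ is known.
\end{theorem}

\section{PARAMETER-FREE OPTIMIZATION}

We finally take the limit of Ref.~\cite{IN}, in which $N\to\infty$ and $p=\lfloor\alpha N\rfloor$, with $\alpha>0$ and $a\ne a_{\rm c1}$ fixed. Constants may now depend on $a$ and $\alpha$. The optimal weight function in this limit is known \cite{KC,INK3}, but it contains $R$ and $a$. We show that measured values can be used in their place.

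For $0\le R<1$ write $v=Ru+\sigma z$, where $\sigma=\sqrt{1-R^2}$ and $z$ is a standard Gaussian independent of $u$. Put $\varphi_{R,a}(u,y)=\E[z\mid u,y]$ and
\begin{equation}
{\cal I}_a(R)=\E\varphi_{R,a}^2
=\int du\,\phi(u)\,\frac{[\phi(s_0)-\phi(s_a)-\phi(s_{-a})]^2}{\Omega(1-\Omega)},
\label{info}
\end{equation}
where $s_t=(t-Ru)/\sigma$ and $\Omega=H(s_0)-H(s_a)+H(-s_{-a})$. Given $u$, each label has probability at least $H((a+|u|)/\sigma)$. For any event ${\cal A}$, Jensen's inequality gives $\E[z\mid{\cal A}]^2\le2\log(1/\Prob({\cal A}))$. Hence $|\varphi_{R,a}|\le C(1+|u|)$ locally uniformly in $(R,a)$, and ${\cal I}_a$ is continuous. Equation (\ref{info}) shows that $0<{\cal I}_a\le1$ on $[0,1)$, with ${\cal I}_a(0)=\lambda_1^2$. Therefore
\[
A_a(R)=\int_0^R\frac{2r\,dr}{(1-r^2)\,{\cal I}_a(r)}
\]
increases from $0$ to $\infty$. Let $R_a$ be its inverse function.

The student begins with the normalized Hebbian average of $\lfloor\delta p/2\rfloor$ examples and fixes its sign by a measurement. All measurements in this section use $\lceil\sqrt N\rceil$ examples. By the law of large numbers, the overlap then tends in probability to $r_0=|\lambda_1|[\lambda_1^2+2/(\delta\alpha)]^{-1/2}\in(0,1)$. Next the student alternates measurements with blocks of $\lceil N^{3/4}\rceil$ updates
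\begin{equation}
w\ \longleftarrow\ w+\frac fN\,(x-uw),\qquad
f=\frac{\sqrt{1-\hat R^2}}{\hat R}\,\varphi_{\hat R,\hat a}(u,y),
\label{kc}
\end{equation}
each followed by normalization. It takes $f=0$ if $\hat R\notin(0,1)$. After $\lfloor(1-\delta)p\rfloor$ updates it measures once more and truncates $\hat R$ to $[-1,1]$. It returns the vector $J$ of Eq.~(\ref{tilt}), now with $\rho\in[-1,1]$ chosen to minimize $E_{\hat a}(\rho\hat R)$. The measurements consume only $O(N^{3/4})$ examples in all.

For the analysis, stop the process when $R$ leaves $[r_0/2,\,R_a(A_a(r_0)+\alpha+1)]$, or when the estimates in use differ from the current $(R,a)$ by more than $2N^{-1/16}$. One update gives
\[
R'=\Big(R+\frac{f\sigma z}N\Big)\Big(1+\frac{f^2|x-uw|^2}{N^2}\Big)^{-1/2}.
\]
Before stopping, all moments of $f$ are bounded. Conditionally on the past, therefore, $\E(R'-R)^2\le C/N^2$ and
\begin{equation}
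N\,\E(R'-R)=\sigma\,\E[f\varphi_{R,a}]-\frac R2\,\E f^2+O(1/N).
\label{ode}
\end{equation}
By dominated convergence the leading terms are continuous in $(R,\hat R,\hat a)$. For exact estimates they equal $\sigma^2{\cal I}_a(R)/(2R)=1/A_a'(R)$. Thus the drift is $1/A_a'(R)+o(1)$ uniformly, and the martingale part of the path has variance $O(1/N)$.

By Eq.~(\ref{inv}) and Chebyshev's inequality, a measurement errs by more than $N^{-1/16}$ with probability $O(N^{-3/8})$. The total variation of $R$ over a block has mean square $O(N^{-1/2})$, so it exceeds $N^{-1/16}$ with probability $O(N^{-3/8})$ as well. There are $O(N^{1/4})$ blocks, so the second cause of stopping has vanishing probability.

By Doob's inequality the stopped paths are tight, and every limit solves $dR/dt=1/A_a'(R)$ until it is stopped. Here $t$ is the number of updates divided by $N$. The only solution is $A_a(R)=A_a(r_0)+t$, which stays in the interior of the stopping interval. The final overlap of $w$ thus converges in probability to a number at least $R_a((1-\delta)\alpha)$. The last measurement is consistent, and $\xi\cdot B\to0$. Continuity of $E_a(R)$ in both variables completes the proof of the following.

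\begin{theorem}\label{opt}
For every $a\ne a_{\rm c1}$ and $\alpha>0$, the rule of this section, which is given neither $a$ nor $R$, satisfies
\[
\limsup_{N\to\infty}\E\,\eg\le\min_{|r|\le R_a((1-\delta)\alpha)}E_a(r).
\]
In particular, for $a\le a_{\rm c2}$ the limit equals $\emin$ as soon as $(1-\delta)\alpha\ge A_a(|R_*|)$.
\end{theorem}

Completing the square in Eq.~(\ref{ode}) shows that no weight function $f(u,y)$ gives a larger drift. This is the argument of Kinouchi and Caticha, and $R_a$ is the curve that Ref.~\cite{INK3} derived for known $R$ and $a$.

For the behavior at large $\alpha$, substitute $Ru=t+\sigma s$ in Eq.~(\ref{info}) near each $t\in\{0,\pm a\}$. Fatou's lemma gives
\[
\liminf_{R\to1}\frac{{\cal I}_a(R)}\sigma\ge\frac{2(1+2\Delta)}{\pi c_*},\qquad
c_*=\frac{2\sqrt{2\pi}}{\int ds\,e^{-s^2}/H(s)}\simeq0.883.
\]
Hence $A_a(R)\le(\pi c_*+o(1))/[(1+2\Delta)\sigma]$. For $a>a_{\rm c2}$, $a\ne a_{\rm c1}$, Eq.~(\ref{wide}) and Theorem~\ref{opt} then yield
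\[
\limsup_{\alpha\to\infty}\ \alpha\,\limsup_{N\to\infty}\big[\E\,\eg-2H(a)\big]
\le\frac{c_*}{(1-\delta)(1+2\Delta)}.
\]

\section{CONCLUSION}

We have determined the minimax learning curve (\ref{main}), up to constant factors, for a simple perceptron taught by a reversed-wedge teacher of unknown width. For $a>a_{\rm c2}$, a window on the AdaTron update improves the decay $\alpha^{-1/2}$ of Ref.~\cite{IN} to $\alpha^{-1}$ and removes the need for tuning. For $a\le a_{\rm c2}$, the same dynamics followed by a measurement and one rotation gives an excess error of order $1/(N\alpha^2)$, which answers the question posed in that paper. In the limit $N\to\infty$ and for $a\ne a_{\rm c1}$, the optimized on-line curve can be followed without knowledge of $a$ and $R$, at the cost of an arbitrarily small fraction of the examples.

Some questions remain. We have not identified the sharp minimax constants. The lower bound $N/p^2$ makes use of the uncertainty in $a$, and we do not claim it for a student who knows $a$ exactly. Finally, at $a=a_{\rm c1}$ our rule needs of order $N^{3/2}$ examples to get started. The generative exponent of the teacher is three at this point, and the statistical-query and low-degree bounds of Ref.~\cite{DPLB} suggest that efficient rules cannot avoid the delay. An unconditional proof of this is not known to us.

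\end{document}
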